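\documentclass[preprint,amsmath,amssymb,aps]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Sample size effects in fitting correlated non-Gaussian data:\\
leave-one-out fits and efficiency bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A correlated fit with $d$ degrees of freedom to $N$ independent samples takes its weights from the data being fitted. For skewed data this can shift the answer by arbitrarily many error bars. We study linear fits in which each sample is weighted using only the others. Assuming only bounded standardized eighth moments, we prove that a leave-two-out error bar has the correct limiting coverage for $d$ up to a constant times $N$. We then show, in three settings, that $N$ times the least attainable mean square error is the error of a prediction problem. Among fits that are unbiased for all distributions, this is exact at finite $N$ on distributions symmetric about the origin. Among all fits it holds asymptotically, in the worst case over slightly skewed alternatives, for two families. The first has a Gaussian residual and non-Gaussian remaining components. There the Gaussian inflation factor $1/(1-d/N)$ is replaced by the mean of $1/(1-\mbox{leverage})$. The second has an independent, smooth, symmetric residual and Gaussian remaining components. It allows any $d$ and any compact, uniformly bounded set of regression coefficients, and its bounds match up to an arbitrarily small fractional change in $N$.
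\end{abstract}

\maketitle

\section{Introduction}

Fits to correlated data are usually weighted by the inverse of a covariance matrix measured on the very samples being fitted. Toussaint and Freeman \cite{TF} calculated what this does when the samples are Gaussian. With $N$ samples and $d$ degrees of freedom, the variance of a parameter grows by a factor $1+d/N+\ldots$, and the derivative, jackknife and bootstrap errors each need their own correction. Their concern was lattice QCD, where hundreds of fitted numbers are passed with their covariances to a second fit. The exact Gaussian factor is $(N-2)/(N-d-2)$ \cite{Rao,LW}.

For non-Gaussian samples the weights are correlated with the averages, and the parameters themselves are biased \cite{AS}. When $d$ is proportional to $N$ the bias need not even tend to zero (Sec.~\ref{sec:ex}). This leaves two questions. Can correct error bars be found in this regime without knowing the shape of the distribution? What is the least that any method must pay for not knowing the covariance matrix?

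In statistics the problem appears under the names of control variates, regression adjustment and many moment conditions. For fixed $d$ the efficiency bound is classical \cite{Chamberlain}. Under moment or leverage conditions the standard fit is valid for $d=o(\sqrt N)$ \cite{ZBC,PS}, and in related problems bias corrections reach larger powers of $N$ \cite{LD,CMO,CKR}. Newey and Windmeijer \cite{NW} pointed out the difficulty of controlling the weight matrix when $d$ is proportional to $N$. The results we know in that regime assume a linear or nearly linear conditional mean \cite{Wager,CJN}, reflection symmetry \cite{BL}, or covariates observed on a whole finite population \cite{LYW}.

We weight each sample by the covariance matrix of the others. This estimator and its unbiasedness are old \cite{Nelson,AW,Wager,WG}. We prove four things.

Theorem~\ref{th:clt} answers the first question. With bounded standardized eighth moments and $d\le cN$, the estimator divided by a leave-two-out error bar is asymptotically normal. No symmetry, independence of components or linearity of the conditional mean is needed. Larger $d/N$ is allowed under a condition on the smallest sample eigenvalue.

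The other three theorems address the second question, and each gives the same answer: fitting is as hard as predicting. Theorem~\ref{th:unb} proves this exactly, at finite $N$ and on symmetric distributions, for fits that are always unbiased. Theorems~\ref{th:lev} and \ref{th:gen} prove it asymptotically for all fits, biased or not, in the worst case near two families of distributions. For particular estimators with Gaussian covariates, a link between variance and prediction error was found in Ref.~\cite{Wager}. What is new here is that no other estimator does better, even though the optimal weights cannot be estimated consistently. One consequence is that the Gaussian inflation factor is in general unattainable.

Throughout, the samples are independent and identically distributed. We do not treat the goodness of fit, for which see Refs.~\cite{PZ,LPZ,WZ}.

\section{The problem}

Let a $D$ component sample have a mean that depends linearly on $P$ parameters, and put $d=D-P\ge1$. As in Ref.~\cite{TF}, we change coordinates. Let $x$ consist of $d$ independent linear combinations which the model requires to have mean zero. Let $y$ be a linear combination whose mean is the parameter of interest. Using angle brackets for averages over trials and overbars for averages over samples,
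\begin{equation}
\av{x}=0,\qquad \av{y}=\theta .
\end{equation}
The other $P-1$ components have free means and do not enter the standard estimate of $\theta$, so we drop them. A {\it fit} will mean any measurable function $T$ of the samples $z_a=(x_a,y_a)$, $a=1,\ldots,N$.

Write
\begin{equation}
y=\theta+\beta\cdot x+\varepsilon,\qquad \av{\varepsilon x}=0,\qquad \av{\varepsilon^2}=\sigma^2 .
\end{equation}
If the covariance matrix were known, minimizing $\chi^2$ would give $\overline y-\beta\cdot\overline x$, with variance $\sigma^2/N$. In practice $\beta$ is replaced by a vector $h$ computed from the samples without regard to their order. We call any such function $h$ a {\it rule}. Uncorrelated fits, eigenvalue cuts and shrinkage all correspond to rules. The standard correlated fit uses the {\it least squares rule}, the slope in the regression of $y$ on $(1,x)$.

The {\it prediction error} of a rule using $n$ samples is
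\begin{equation}
E_n(h)=\av{\big(y-\theta-h(z_1,\ldots,z_n)\cdot x\big)^2},
\end{equation}
where $(x,y)$ is a new sample. If $x$ has unit covariance matrix, this is $\sigma^2+\av{|h-\beta|^2}$. For Gaussian data the averages are independent of the sample covariance matrix, so they behave like a new sample scaled by $N^{-1/2}$. The variance of the fit is then a prediction error divided by $N$. For other distributions this argument is not available.

Let $X$ be the $N\times d$ matrix with rows $x_a$, and let $Q$ project on the orthogonal complement of its columns. The {\it leverage} of sample $a$ is $\ell_a=1-Q_{aa}$. The standard fit can be written
\begin{equation}\label{eq:std}
\theta_{\rm std}=\frac{\sum_{ab}Q_{ab}\,y_b}{\sum_{ab}Q_{ab}} .
\end{equation}

\section{A skewed example}\label{sec:ex}

Take $d=N/2$. Let $x$ be a standard Gaussian vector times an independent scale $\rho$, where $\rho^2$ is $1/5$ or $9/5$ with equal probabilities. Concentration of Gaussian quadratic forms gives $1-\ell_a=1/(1+c\rho_a^2)+o(1)$ in probability, where $c=\tr(X^TX)^{-1}$. The leverages sum to $d$, which forces $c\to5/3$. Thus $1-\ell_a$ is close to $3/4$ for the small samples and $1/4$ for the large ones.

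First let $\varepsilon$ be $-1$ for small samples and $+1$ for large ones. The model is correct, and $\sigma=1$. Given the scales, the signs of the $x_a$ are independent, so the off-diagonal sums in Eq.~\ref{eq:std} are only of order $\sqrt N$. Hence
\begin{equation}
\theta_{\rm std}-\theta\ \longrightarrow\ \frac{\frac14-\frac34}{\frac14+\frac34}=-\frac12
\end{equation}
in probability, while the error bar corrected by Gaussian theory is of order $N^{-1/2}$.

Next let $\varepsilon$ be an independent unit Gaussian. The standard fit is now unbiased, with limiting variance $2/N$, as for Gaussian data. One might hope to remove the bias in the first case and keep this variance in the second. Theorem~\ref{th:lev} shows that this cannot be done. Once a small amount of skewness must be allowed for, the best possible value is $(8/3)/N$.

\section{Estimates of the parameters and their variance}

Let $h_{-a}$ and $h_{-ab}$ denote a rule applied with the indicated samples left out. Define
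\begin{equation}
\theta_a=y_a-h_{-a}\cdot x_a,\qquad
\Delta_{ab}=-(h_{-a}-h_{-ab})\cdot x_a .
\end{equation}
The {\it leave-one-out fit} and its variance estimate are
\begin{equation}\label{eq:loo}
\hat\theta=\frac1N\sum_a\theta_a,\qquad
\hat v=\frac1{N(N-1)}\Big(\sum_a(\theta_a-\hat\theta)^2+\sum_{a\ne b}\Delta_{ab}\Delta_{ba}\Big).
\end{equation}
The first sum treats the $\theta_a$ as independent measurements, and the second accounts for their correlation. Leave-two-out covariances of this kind appear in Ref.~\cite{WG}. They rest on an elementary identity which we will use repeatedly.

\begin{lemma}\label{lem:cov}
Let $u_a$ and $u_a^{(b)}$, $a\ne b$, be square integrable functions of the samples. Suppose that both vanish when averaged over $z_a$ alone, and that $u_a^{(b)}$ does not depend on $z_b$. Then
$\av{u_au_b}=\langle(u_a-u_a^{(b)})(u_b-u_b^{(a)})\rangle$.
In particular, if the samples are treated symmetrically,
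\begin{equation}\label{eq:sum}
\Big\langle\Big(\sum_au_a\Big)^2\Big\rangle\le N\av{u_1^2}+N^2\big\langle(u_1-u_1^{(2)})^2\big\rangle .
\end{equation}
\end{lemma}

\pf Averaging over $z_b$ gives $\langle u_a^{(b)}u_b\rangle=0$. Averaging over $z_a$ gives $\langle(u_a-u_a^{(b)})u_b^{(a)}\rangle=0$. Subtract these from $\av{u_au_b}$. The Schwarz inequality then gives Eq.~\ref{eq:sum}. \done

\begin{proposition}\label{pr:exact}
For any rule and any distribution with $\av x=0$ for which $z$, $h_{-1}$ and $h_{-12}$ have finite second moments,
$\langle\hat\theta\rangle=\theta$ and $\av{\hat v}=\var\hat\theta$.
\end{proposition}

\pf Each $\theta_a-\theta$ averages to zero over $z_a$. Put $c_0=\var\theta_1$ and $c_1=\cov(\theta_1,\theta_2)$, so that $\var\hat\theta=(c_0-c_1)/N+c_1$. The first term of $\hat v$ has mean $(c_0-c_1)/N$. By Lemma~\ref{lem:cov} the second has mean $c_1$. \done

The same proof covers two different fits made on the same samples. Taking one factor in each product of Eq.~\ref{eq:loo} from each fit gives an exactly unbiased estimate of their covariance, as a second stage of fitting requires. At finite $N$, however, $\hat v$ is not guaranteed to be positive.

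\section{Large $N$}

An unbiased variance does not by itself make an error bar reliable in a single trial. We now let $N\to\infty$, allowing $d$ and the distribution to change with $N$. The covariance matrix of $z$ is assumed nonsingular. For the analysis we scale $x$ to unit covariance and put $\xi=(1,x)$. The constants $L$ and $\eta>0$ below do not depend on $N$.

\begin{description}
\item[(A)] Every linear combination $U$ of the components of $z$ satisfies $\av{(U-\av U)^8}\le L(\var U)^4$.
\item[(B)] Call a set of samples {\it good} if the smallest eigenvalue of $\sum_a\xi_a\xi_a^T$ over the set is at least $\eta N$. The probability that $N-4$ samples are not good is $O(N^{-k})$ for every $k$.
\end{description}

Condition (B) follows from (A) when $d\le cN$, with $c>0$ depending only on $L$. Indeed, Theorem 3.1 of Ref.~\cite{Oliveira} says the following. If $\av{\xi\xi^T}=1$ and $\av{(v\cdot\xi)^4}^{1/2}\le H|v|^2$ for all $v$, then with probability at least $1-\delta$ the smallest eigenvalue for $n$ samples is at least
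$n\big(1-7H\sqrt{(d+1+2\ln(2/\delta))/n}\big)$.
By the usual bounds on Gaussian matrices, (B) also holds for every fixed $d/N<1$ when $x$ is Gaussian or is distributed as in Sec.~\ref{sec:ex}.

\begin{theorem}\label{th:clt}
Assume (A) and (B), and use the least squares rule in Eq.~\ref{eq:loo}. There are numbers $V_N$ with $\sigma^2\le V_N\le\sigma^2(1+Cd/N)$, where $C$ is independent of $N$, such that $N\hat v/V_N\to1$ in probability. Moreover, $(\hat\theta-\theta)/\sqrt{\hat v}$ converges in distribution to a unit Gaussian.
\end{theorem}

The proof is in Appendix I. It shows that the second sum in $\hat v$ cannot be dropped: in the skewed case of Sec.~\ref{sec:ex} it contributes $4/3$ to $V_N$.

For fixed $P$, if (A) holds for the whole data vector, the theorem applies to every linear combination of the parameters and so gives their joint limit. This also yields confidence regions for a nonlinear model whose derivative has full rank. At each candidate value of the parameters, fit the tangent linear model and test whether the displacement is zero. The tangent model is exactly correct at the true value, so linearization does not affect the coverage.

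\section{Variance of unbiased fits}

Call a fit {\it universally unbiased} if $\av T=\theta$ for every finitely supported distribution with $\av x=0$. Every leave-one-out fit has this property, but the definition puts no restriction on the form of $T$. Call a distribution {\it symmetric} if it has finite second moments and is invariant under $z\to-z$, so that $\theta=0$.

\begin{theorem}\label{th:unb}
Let $N\ge2$ and $d$ be arbitrary.

(i) For every universally unbiased fit $T$ there is a rule $h$ such that $N\av{T^2}\ge E_{N-1}(h)$ for every symmetric distribution.

(ii) For every rule $h$ there is a leave-one-out fit $T$ such that $N\av{T^2}\le E_{N-1}(h)$ for every symmetric distribution.

Consequently, over any family of symmetric distributions,
\begin{equation}
\inf_{T\ \rm universally\ unbiased}\ \sup\ N\av{T^2}=\inf_h\ \sup\ E_{N-1}(h).
\end{equation}
\end{theorem}

\pf (i) The first step follows the idea of Hoeffding's description of unbiased estimates of zero \cite{Hoeffding}. Averaging $T$ over permutations of the samples keeps it unbiased and does not increase $\av{T^2}$, so assume this has been done. Put $F=T-\overline y$.

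By homogeneity, $\int F\,d\nu^{\otimes N}=0$ for every finitely supported positive measure $\nu$ with $\int x\,d\nu=0$. Take $\nu=\sum_at_a\nu_a$ and extract the coefficient of $t_1\cdots t_N$. This gives
\begin{equation}\label{eq:polar}
\int F\,d\nu_1\cdots d\nu_N=0
\end{equation}
for any $N$ such measures. A finitely supported signed measure with $\int x\,d\nu=0$ is a difference of two positive ones with this property, as is seen by adding a large reflection invariant measure. So Eq.~\ref{eq:polar} holds for signed measures too.

Fix $z_2,\ldots,z_N$, and let $G(z)$ be the average of $F(z,\pm z_2,\ldots,\pm z_N)$ over the signs. In Eq.~\ref{eq:polar} take $\nu_a=(\delta_{z_a}+\delta_{-z_a})/2$ for $a\ge2$, and $\nu_1=\delta_z-\sum_jx^j\delta_{(e_j,0)}$, where $x=\sum_jx^je_j$ in the coordinate basis. We obtain $G(z)=-h\cdot x/N$ with $h^j=-NG(e_j,0)$. This defines a rule $h(z_2,\ldots,z_N)$.

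For a symmetric distribution we may multiply the samples by independent random signs $s_a$. In the expansion of $T(s_1z_1,\ldots,s_Nz_N)$ in products of signs, the coefficient of $s_a$ is now seen to be $(y_a-h_{-a}\cdot x_a)/N$. Bessel's inequality gives (i).

(ii) Average $h$ over the signs of its arguments. By convexity this does not increase $E_{N-1}$. Each $\theta_a$ is then odd in $z_a$ and even in the other samples, so the $\theta_a$ are uncorrelated. \done

By translation, the lower bound applies at any center of symmetry. The fit in (ii) is unbiased for every $\theta$, but its variance is claimed only at the chosen center. The next section removes this restriction for two families, along with the requirement of unbiasedness.

\section{Allowing small biases}

We will use the van Trees inequality \cite{GL}. If a parameter $t$ has prior density $\cos^2(\pi t/2t_0)/t_0$ on $[-t_0,t_0]$, the mean square error of any estimate is at least $1/(I+\pi^2/t_0^2)$. Here $I$ is the Fisher information averaged over the prior.

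Fix any distribution for $x$ with mean zero and unit covariance, and consider the family
\begin{equation}\label{eq:fam}
y=\theta+\beta\cdot x+g(x)+\varepsilon,\qquad \av g=0,\qquad |g|\le\delta .
\end{equation}
Here $\theta$ and $\beta$ are arbitrary, $\varepsilon$ is an independent unit Gaussian, and $g$ is unknown. The fit model is correct for every member. The term $g$ permits a small correlation of the kind that caused the bias in Sec.~\ref{sec:ex}. Define
\begin{equation}
{\cal R}(T)=N\sup\av{\min\{(T-\theta)^2,1\}},\qquad
\omega(x)=\av{\,1-\ell_1\mid x_1=x\,},
\end{equation}
with the supremum taken over the family. The cutoff at one keeps very rare singular samples from dominating.

\begin{theorem}\label{th:lev}
(i) For every distribution of $x$, every $N$, $M\ge1$ and $0<\delta\le1/2$, and every fit $T$,
\begin{equation}\label{eq:low}
{\cal R}(T)\ge\left(\frac1{\av{\min(1/\omega,M)}}+\frac{\pi^2M^2}{N\delta^2}\right)^{-1}.
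\end{equation}
(ii) Suppose that $x$ satisfies (A) and (B), that $\delta\to0$, and that $\sqrt N\delta\to\infty$. Let $\hat\theta$ use the least squares rule. Then both $\inf_T{\cal R}(T)$ and ${\cal R}(\hat\theta)$ equal $V_*+o(1)$, where
\begin{equation}\label{eq:vstar}
V_*=\av{\frac{{\bf 1}_{\rm good}}{1-\ell_1}}=\av{(1+\tr S_0^{-1})\,{\bf 1}_{\rm good}},\qquad S_0=\sum_{a=2}^Nx_ax_a^T,
\end{equation}
and ``good'' refers to samples $2,\ldots,N$.
\end{theorem}

Apart from the exclusion of bad sets, $V_*$ is the minimax prediction error of linear regression \cite{Mourtada}. By convexity it is at least $1/(1-d/N)-o(1)$, and it is larger when the leverages have a nonvanishing spread. In Sec.~\ref{sec:ex} it tends to $\frac12(\frac43+4)=\frac83$.

\pf (i) Let $\lambda=\min(1/\omega,M)$, so that $1\le\lambda\le M$. Consider
\[
y=t\,\lambda(x)/\av\lambda+\beta\cdot x+\varepsilon,\qquad |t|\le\delta/M .
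\]
These distributions belong to the family, and $\theta=t$. We may clip $T$ to the range of $t$, after which the cutoff in the loss has no effect. Give the components of $\beta$ independent Gaussian priors with variance $\nu$, and integrate them out. The Fisher information for $t$ is then
\[
I=\av\lambda^{-2}\sum_{ab}\av{\lambda(x_a)Q^\nu_{ab}\lambda(x_b)},\qquad Q^\nu=(1+\nu XX^T)^{-1}.
\]

The off-diagonal terms are never positive, whatever the distribution of $x$. (For $d=1$ a sign property of this kind was used in Ref.~\cite{GGM}.) To see this, fix $x_3,\ldots,x_N$ and put
\[
A=\Big(\nu^{-1}+\sum_{a\ge3}x_ax_a^T\Big)^{-1},\qquad
w=\frac1{1+x^TAx},\qquad u=\sqrt w\,A^{1/2}x ,
\]
so that $|u|<1$. The upper $2\times2$ block of $Q^\nu$ is the inverse of the matrix $\delta_{ab}+x_a^TAx_b$. Therefore
\[
Q^\nu_{12}=-\sqrt{w_1w_2}\,\frac{u_1\cdot u_2}{1-(u_1\cdot u_2)^2}
=-\sqrt{w_1w_2}\sum_{k\ge0}(u_1\cdot u_2)^{2k+1}.
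\]
The terms have a common sign and $|Q^\nu_{12}|\le1$, so we may average over $x_1$ and $x_2$ term by term:
\[
\av{\lambda(x_1)Q^\nu_{12}\lambda(x_2)}
=-\sum_{k\ge0}\Big|\av{\lambda\sqrt w\,u^{\otimes(2k+1)}}\Big|^2\le0 .
\]

As $\nu\to\infty$ we have $Q^\nu_{11}\to1-\ell_1$. Since $\lambda\omega\le1$, it follows that
$\limsup I\le N\av{\lambda^2\omega}/\av\lambda^2\le N/\av\lambda$.
The van Trees inequality gives Eq.~\ref{eq:low}.

Part (ii) uses the estimates made for Theorem~\ref{th:clt}, and is proved at the end of Appendix I. \done

Least squares need not be the best rule if the residual is not Gaussian or if something is known about $\beta$, and it is unusable when $d>N$. The last theorem covers these cases for Gaussian $x$.

Let $f$ be a fixed positive, even, absolutely continuous density with variance $\sigma^2$ and $\int f'^2/f<\infty$. Let $d$ depend on $N$ in any way, and let $x$ be a standard Gaussian vector. Let $B=B_N$ be any nonempty compact subset of a ball $|\beta|\le K$, with $K$ fixed. For instance, $B$ might consist of sparse or of smoothly varying vectors. Write
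\begin{equation}
{\cal E}_n=\inf_h\sup_{\beta\in B}E_n(h)
\end{equation}
for the minimax prediction error when $y=\beta\cdot x+\varepsilon$ and $\varepsilon$ is independent of $x$ with density $f$.

For the fitting problem take $y=\theta_0+\beta\cdot x+\varepsilon$, with $\theta_0$ arbitrary and $\beta\in B$. The independent residual now has density $f\,(1+s/\sqrt N)$, where $s$ is any odd function whose size and Lipschitz constant are at most $\tau$. The target is still $\theta=\av y$. Let ${\cal R}_\tau(T)$ be the supremum of $N\av{(T-\theta)^2}$ over this family.

\begin{theorem}\label{th:gen}
Fix $0<\alpha<1/2$. Then
\begin{equation}\label{eq:genlow}
\liminf_{\tau\to\infty}\ \liminf_{N\to\infty}\Big(\inf_T{\cal R}_\tau(T)-{\cal E}_{\lceil(1+\alpha)N\rceil}\Big)\ge0 .
\end{equation}
Conversely, there is a universally unbiased fit, depending on $f$, $B$ and $\alpha$, such that for every $\tau$
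\begin{equation}\label{eq:genup}
{\cal R}_\tau(T)\le\frac{{\cal E}_{\lfloor(1-2\alpha)N\rfloor}}{1-\alpha}+o(1).
\end{equation}
\end{theorem}

The proof is in Appendix II. Suppose that ${\cal E}_{\lfloor cN\rfloor}$ has a limit which is continuous in $c$ at $c=1$. Letting $\alpha\to0$ then shows that the efficiency bound is exactly $\lim{\cal E}_N$. The classical value $\sigma^2$ is attainable precisely when $\beta$ can be estimated consistently on $B$. We have not determined the bound for biased fits outside the families of Theorems~\ref{th:lev} and \ref{th:gen}.

\section*{Appendix I}

We prove Theorem~\ref{th:clt} and Theorem~\ref{th:lev}(ii). Scale $\sigma$ to one and put $\xi^\circ=(0,x)$. Condition (B) implies $d<N$. A subscript on angle brackets means that only the indicated samples are averaged. The norm $\|\cdot\|_p$ refers to a new sample, with the others fixed.

For a set of at least $N-4$ samples, let $A=(\sum_a\xi_a\xi_a^T)^{-1}$ if the set is good and $A=0$ otherwise. Put $\gamma=A\sum_a\xi_a\varepsilon_a$ and $\Lambda=1+|\gamma|$. For a new sample define
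\[
r=\varepsilon-\gamma\cdot\xi^\circ,\qquad e=\varepsilon-\gamma\cdot\xi,\qquad w=\frac1{1+\xi^TA\xi}.
\]
Let $r_a$ be $r$ evaluated at $z_a$, with $\gamma$ computed from the other samples. If that set is good, $r_a=\theta_a-\theta$. By (B), all the sets involved are good with probability $1-O(N^{-k})$. So we may replace $\theta_a-\theta$ by $r_a$, and modify $\Delta_{ab}$ in the same way. Lemma~\ref{lem:cov} applies to the modified quantities.

Since $|\gamma|^2\le\sum_a\varepsilon_a^2/(\eta N)$, we have $\av{\Lambda^8}\le C$. Also $\|e\|_4,\|r\|_4\le C\Lambda$. The update formulas below hold when the smallest set involved is good. Otherwise, each quantity to which we apply them is bounded by a power of $N$ times an expression of degree less than eight in the data. By H\"older's inequality and (B), such cases contribute $O(N^{-k})$ for every $k$, and we omit them.

{\it Adding samples.} Let $D_1$ and $D_2$ denote the changes caused by adding new samples $z_1$ and $z_2$ to a good set. Let $A_{12}$ be the value of $A$ after adding both, and put $q=\xi_1^TA\xi_2$. The rank one update formula gives
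\begin{align}
D_1\gamma&=w_1e_1A\xi_1, & D_1A&=-w_1A\xi_1\xi_1^TA,\nonumber\\
D_1D_2\gamma&=-q\,A_{12}(w_1e_1\xi_2+w_2e_2\xi_1), & 0&\le D_2w_1\le\min(1,q^2).\label{eq:upd}
\end{align}
For the third identity, note that adding both samples changes $\gamma$ by $A_{12}(e_1\xi_1+e_2\xi_2)$, and that $A_{12}\xi_1=w_1A\xi_1-w_1qA_{12}\xi_2$.

Both $w_1|A\xi_1|^2$ and $|A_{12}\xi_i|^2$ are at most $C/N$. By (A), $\av{q^4}_{12}\le C(\tr A^2)^2\le C/N^2$, and the same holds with $\xi^\circ$ in place of either $\xi$. Hence
\begin{equation}\label{eq:diff}
\av{|D_1\gamma|^4}+\av{|D_1D_2\gamma|^2}+\av{(D_2w_1)^2}\le\frac C{N^2},\qquad
\av{(v\cdot D_1\gamma)^2}_1\le\frac{C\Lambda^2|v|^2}{N^2}
\end{equation}
for any $v$ not depending on $z_1$.

The Efron--Stein inequality \cite{ES} bounds the variance of a symmetric function of $n$ samples by $n$ times the mean square change on removing one. Let $\gamma_0$ and $w_0(x)$ be the averages of $\gamma$ and $w(x)$ over the set. Then Eq.~\ref{eq:diff} gives
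\begin{equation}\label{eq:conc}
\cov\gamma\le\frac CN\,1,\qquad \av{(w-w_0)^2}\le\frac CN,\qquad \var\big(\av{r_1^2}_1\big)\le\frac CN .
\end{equation}
For the last bound we used that $\av{r_1^2}_1-1$ is the squared length of the last $d$ components of $\gamma$.

Put $Z=N^{-1/2}\sum_ar_a$ and
\[
V_N=\var Z=\av{r_1^2}+(N-1)\av{\Delta_{12}\Delta_{21}} .
\]
The covariance of $Z$ with $\sqrt N\,\overline\varepsilon$ is one, so $V_N\ge1$. Since $\av{\varepsilon\xi}=0$, we have $\av{|\gamma|^2}\le Cd/N$. Also $N\av{\Delta_{12}^2}\le N\av{e^2|A\xi|^2}\le Cd/N$. This proves the stated bounds on $V_N$.

{\it The correlation term.} Let $H_{ab}=N\Delta_{ab}\Delta_{ba}$. With the set consisting of samples $3,\ldots,N$, we have $\Delta_{12}=-\xi_1^\circ\cdot D_2\gamma$. Thus
\[
\kappa\equiv\av{H_{12}}_{12}=N\tr(AJ)^2,\qquad J=J[we],
\]
where $J[\phi]$ is the average of $\phi\,\xi\,\xi^{\circ T}$ over a new sample. We claim that $\kappa-\av\kappa\to0$ in mean.

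By (A), $J[\phi]$ has operator norm at most $C\|\phi\|_2$, and hence Frobenius norm at most $C\sqrt N\|\phi\|_2$. Define the nonrandom matrix $J_0=J[w_0(\varepsilon-\gamma_0\cdot\xi)]$. Then
\[
J-J_0=J[(w-w_0)e]-J[w_0\,(\gamma-\gamma_0)\cdot\xi].
\]
The first term has mean square Frobenius norm at most $CN\av{\Lambda^2\|w-w_0\|_4^2}$, which is $o(N)$ by Eq.~\ref{eq:conc} and $0\le w\le1$. For the second term, the bound on $\cov\gamma$ gives at most
\[
\frac CN\sum_j\|J[w_0\xi^j]\|_F^2
=\frac CN\av{w_0(x_1)w_0(x_2)(\xi_1\cdot\xi_2)^2\,x_1\cdot x_2}\le C\sqrt N ,
\]
because $\av{(\xi_1\cdot\xi_2)^4}\le CN^2$. Since $\|A\|\le C/N$, it follows that
\begin{equation}\label{eq:kappa}
\av{\big|\kappa-N\tr(AJ_0)^2\big|}\to0 .
\end{equation}
Adding a sample changes $A$ by a rank one matrix of norm at most $C/N$, and so changes $N\tr(AJ_0)^2$ by at most $C/N$. The Efron--Stein inequality proves the claim.

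In the skewed case of Sec.~\ref{sec:ex}, $\gamma_0\to(-\frac12,0)$, and $J_0$ is asymptotically $\frac3{10}$ times the unit matrix on the $x$ components. The relation $\tr A\simeq N\av{w^2\rho^2}\tr A^2$ gives $N\tr A^2\to400/27$, so $\kappa\to4/3$.

{\it A law of large numbers.} Let $F_I$ be indexed by single samples or by ordered pairs $I$, and be computed in the same way for each $I$ from those samples and the set of remaining ones. Suppose the $F_I$ are uniformly integrable, and change by $o(1)$ in probability when a disjoint $I'$ is removed from that set. Then the average over $I$ of $F_I-\av{F_I}_I$ tends to zero in mean.

To prove this, clip $F_I$ at a fixed level and let $G_I$ be the clipped quantity minus its average over the samples in $I$. Let $G_I'$ be the same with $I'$ removed. Averaging over $I'$ shows that $\av{G_I'G_{I'}}=0$. Thus $\av{G_IG_{I'}}=\av{(G_I-G_I')G_{I'}}\to0$. Almost all $I$ and $I'$ are disjoint, and uniform integrability removes the clipping.

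This applies to $r_a^2$, by Eq.~\ref{eq:diff} and $\av{r_a^4}\le C$. It also applies to $H_{ab}$. Indeed,
\[
|H_{12}|\le N\,|\xi_1^{\circ T}A\xi_2|\,|\xi_2^{\circ T}A\xi_1|\,|e_1e_2|,
\]
so H\"older's inequality gives $\av{|H_{12}|^{4/3}}\le C$. Furthermore, $\sqrt N\Delta_{12}$ is bounded in mean square, and by Eq.~\ref{eq:diff} its mean square change on removing a sample is $O(1/N)$.

Combining these facts with Eq.~\ref{eq:conc}, the concentration of $\kappa$, and $\overline r=Z/\sqrt N\to0$, we get $N\hat v-V_N\to0$ in probability. Applying the same law to $\av{H_{1a}}_1$ among samples $2,\ldots,N$ gives
\begin{equation}\label{eq:row}
\frac1N\sum_{a\ge2}\av{H_{1a}}_1-\av\kappa\to0\quad\mbox{in mean.}
\end{equation}

{\it The Gaussian limit.} We use the characteristic function form of Stein's method. Let $\zeta=\sum_{a\ge2}\Delta_{a1}$. Then $Z'=Z-(r_1+\zeta)/\sqrt N$ does not depend on $z_1$. Equations~\ref{eq:sum} and \ref{eq:diff} give $\av{\zeta^2}\le C$.

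Let $\varphi(t)=\av{e^{itZ}}$. Since $\av{r_1}_1=0$,
\begin{equation}\label{eq:ode}
\varphi'(t)=i\sqrt N\av{r_1(e^{itZ}-e^{itZ'})}
=-t\av{\av{r_1(r_1+\zeta)}_1e^{itZ'}}+o(1),
\end{equation}
uniformly for bounded $t$. With $Y=|r_1+\zeta|$, the remainder is at most $C\langle|r_1|\,Y\min(1,Y/\sqrt N)\rangle$. This tends to zero by H\"older's inequality with exponents $4,2,4$.

Writing $r_1=(r_1-\Delta_{1a})+\Delta_{1a}$ in each term, we find
\[
\av{r_1\zeta}_1=-\sum_{a\ge2}\xi_a^\circ\cdot u_{-1a}+\frac1N\sum_{a\ge2}\av{H_{1a}}_1 .
\]
Here $u=Am$, where $m$ is the average of $wer\,\xi$ over a new sample, and $u_{-1a}$ is computed without samples $1$ and $a$.

We show that the first sum is negligible. We have $|m|\le C\Lambda^2$, so $N\av{|u|^2}\to0$. When a sample is added, Eq.~\ref{eq:upd} gives $\av{|(DA)m|^2}\le C/N^3$. By (A),
\[
|Dm|\le C\|D(wer)\|_{4/3}\le C\big(\Lambda^2\|Dw\|_4+\Lambda|D\gamma|+|D\gamma|^2\big),
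\]
and the mean square of this tends to zero by Eq.~\ref{eq:diff}. Hence $N^2\av{|Du|^2}\to0$. By Eq.~\ref{eq:sum}, the first sum tends to zero in mean square.

Equations~\ref{eq:conc} and \ref{eq:row} now give $\av{r_1(r_1+\zeta)}_1-V_N\to0$ in mean. So Eq.~\ref{eq:ode} becomes $\varphi'=-tV_N\varphi+o(1)$, whence $\varphi(t)=e^{-V_Nt^2/2}+o(1)$. This proves Theorem~\ref{th:clt}. \done

{\it Proof of Theorem~\ref{th:lev}(ii).} When all sets are good, $\hat\theta-\theta$ is linear in the noise $\varepsilon+g$ of Eq.~\ref{eq:fam}. Bad sets are negligible because the loss is bounded. We apply the modified fit to $\varepsilon$ and $g$ separately.

For $g$ we have $|\gamma|\le C\delta$ and $\|e\|_2,\|r\|_2\le C\delta$. So Eqs.~\ref{eq:sum} and \ref{eq:upd} give $\av{Z^2}\le C\delta^2+o(1)\to0$.

For $\varepsilon$, independence gives $\gamma_0=0$ and $J_0=0$, so $\av\kappa\to0$ by Eq.~\ref{eq:kappa}. Also $\av{r_1^2}-1$ is the mean trace of the $x$ block of $A$. On good sets this block differs from $S_0^{-1}$ by a rank one matrix of norm at most $C/N$. Hence ${\cal R}(\hat\theta)=V_*+o(1)$.

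For the lower bound, the argument for Eq.~\ref{eq:conc}, with $x$ in place of $\xi$, gives $\av{(1-\ell_1-\omega(x_1))^2}\to0$. On good sets $1/(1-\ell_1)=1+x_1^TS_0^{-1}x_1$, which has bounded second moment. Therefore $\av{\min(1/\omega,M)}=V_*+O(1/M)+o(1)$. In Eq.~\ref{eq:low}, let $N\to\infty$ and then $M\to\infty$. \done

\section*{Appendix II}

We prove Theorem~\ref{th:gen}, starting with the lower bound. The first two steps adapt known ideas: extra observations decorrelate a posterior distribution \cite{Montanari,RP}, and its random projections are then Gaussian \cite{DF,RP}.

{\it Choice of prior.} Let $n_+=\lceil(1+\alpha)N\rceil$. For a prior on $B$, let $R_n$ be the mean square error of the posterior mean of $\beta$ from $n$ unperturbed samples. By the minimax theorem we can choose the prior so that $\sigma^2+R_{n_+}\ge{\cal E}_{n_+}-o(1)$. The $R_n$ decrease and are at most $K^2$. So there is an $n$ with $N\le n\le n_+$ and $R_{n-2}-R_n\le C/N$.

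Put $\psi=-f'/f$. Choose odd, bounded, Lipschitz functions $s^1$ and $s^2$ within $\epsilon$ of $\varepsilon$ and $\psi(\varepsilon)$ in $L^2(f)$, and let ${\bf s}=(s^1,s^2)$. Set $\theta_0=0$, and give the $N$ samples the residual density $f\,(1+t\cdot{\bf s}/\sqrt N)$. The two components of $t$ have independent $\cos^2$ priors on $[-t_0,t_0]$. These distributions are allowed once $\tau$ is large. We have $\sqrt N\theta=t\cdot v$, where
\[
v=\av{\varepsilon\,{\bf s}(\varepsilon)}=(\sigma^2,1)+O(\epsilon).
\]
We also give the fit $n-N$ unperturbed samples, which can only help it. We clip $\sqrt NT$ to the range of $t\cdot v$, so that the loss is bounded.

Until stated otherwise, angle brackets refer to $t=0$ and include the prior on $\beta$. Square brackets denote the posterior average over $\beta$ at $t=0$, given all $n$ samples. Since $f$ is even, this posterior is unchanged when any $z_a$ is reflected. Let $c$ be the trace of its covariance matrix, so that $\av c=R_n$. Put $\varepsilon_a=y_a-\beta\cdot x_a$ and $\tilde{\bf s}_a=[{\bf s}(\varepsilon_a)]$. Then $\tilde{\bf s}_a$ is odd in $z_a$ and even in the other samples.

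{\it The posterior without two samples.} Let primes denote the posterior without samples 1 and 2. Let $m'$ and $\Gamma'$ be its mean and covariance, and put $c'=\tr\Gamma'$ and $W=\beta-m'$. For $i=1,2$ let $r_i=y_i-m'\cdot x_i=\varepsilon_i+W\cdot x_i$. If $m''$ is the posterior mean after restoring sample 1, then
\[
\av{(m''-m')\cdot\Gamma'x_1\,r_1}=\av{W\cdot\Gamma'x_1\,r_1}=\av{\tr\Gamma'^2}.
\]
Also $\av{|\Gamma'x_1|^2r_1^2}\le C\av{\tr\Gamma'^2}$. The Schwarz inequality gives $\av{\tr\Gamma'^2}\le C(R_{n-2}-R_{n-1})\to0$.

The quantity $|\beta|^2$ is estimated consistently by $\overline{y^2}-\sigma^2$, so its posterior variance tends to zero. Now $|W|^2=|\beta|^2-|m'|^2-2m'\cdot W$. For independent draws $W$ and $W^*$ from the primed posterior, it follows that
\[
|W|^2-c'\to0,\qquad W\cdot W^*\to0,\qquad c-c'\to0
\]
in probability. The last statement also uses $R_{n-2}-R_n\to0$, which says that the two posterior means are close.

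For $k=(k_1,k_2)$, averaging over the Gaussian vectors $x_1$ and $x_2$ gives
\begin{multline*}
\av{\Big|\big[e^{iW\cdot(k_1x_1+k_2x_2)}\big]'-e^{-c'|k|^2/2}\Big|^2}_{12}\\
=\big[e^{-|k|^2|W-W^*|^2/2}\big]'-2e^{-c'|k|^2/2}\big[e^{-|k|^2|W|^2/2}\big]'+e^{-c'|k|^2}\to0 .
\end{multline*}
So under the primed posterior, $W\cdot x_1$ and $W\cdot x_2$ are asymptotically independent Gaussians of variance $c'$, in the sense of weak convergence in probability.

The full posterior is obtained by reweighting with $f(r_1-W\cdot x_1)f(r_2-W\cdot x_2)$. The function $f$ is positive, bounded and uniformly continuous, and the $r_i$ are bounded in probability. We may therefore pass to the limit in numerator and denominator. This has two consequences:
\begin{equation}\label{eq:cavity}
[{\bf s}(\varepsilon_1){\bf s}(\varepsilon_2)^T]-\tilde{\bf s}_1\tilde{\bf s}_2^T\to0,\qquad
\tilde{\bf s}_1-{\bf S}_{c'}(r_1)\to0 .
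\end{equation}
Here ${\bf S}_c(r)$ is the conditional mean of ${\bf s}(\varepsilon)$ given $\varepsilon+\sqrt c\,G=r$, where $G$ is an independent unit Gaussian. It is bounded and continuous in $(c,r)$. Moreover, $(c',r_1)$ is asymptotically distributed as $(c',\varepsilon+\sqrt{c'}G)$.

Let $p$ be the density of $r=\varepsilon+\sqrt c\,G$. Given $r$, the conditional means of $c\,\psi(\varepsilon)$ and $\sqrt c\,G$ both equal $-cp'(r)/p(r)$. So the conditional mean of $\varepsilon+c\,\psi(\varepsilon)$ is $r$ itself. This is the reason for our choice of ${\bf s}$. Conditional averaging contracts $L^2$, so with $u=(1,c)$ we obtain
\begin{equation}\label{eq:info}
\av{(u\cdot\tilde{\bf s}_1)^2}=\sigma^2+R_n+O(\epsilon)+o(1),\qquad
\av{u\cdot v}=\sigma^2+R_n+O(\epsilon).
\end{equation}

{\it Reduction to independent signs.} Put $U_a=t\cdot{\bf s}(\varepsilon_a)$. With $\beta$ integrated out, the likelihood ratio of $t$ to $0$ is
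\[
{\cal L}=\Big[\prod_{a\le N}\big(1+U_a/\sqrt N\big)\Big].
\]
Compare it with $\tilde{\cal L}=\prod_{a\le N}(1+[U_a]/\sqrt N)$. Let $U^*_a$ refer to a second posterior draw. Averaging over reflections of the samples gives
\[
\big\langle({\cal L}-\tilde{\cal L})^2\big\rangle
=\av{\Big[\prod_a\Big(1+\frac{U_aU_a^*}N\Big)\Big]
-2\Big[\prod_a\Big(1+\frac{U_a[U_a]}N\Big)\Big]
+\prod_a\Big(1+\frac{[U_a]^2}N\Big)} .
\]
Up to $O(1/N)$, the three products are the exponentials of the bounded averages $\overline{UU^*}$, $\overline{U[U]}$ and $\overline{[U]^2}$. These have the same posterior mean. Their posterior variances are at most $CN^{-2}\sum_{ab}|[U_aU_b]-[U_a][U_b]|$, which tends to zero in mean by Eq.~\ref{eq:cavity}. Hence ${\cal L}-\tilde{\cal L}\to0$ in mean square, uniformly in $t$. Since the loss is bounded, we may use $\tilde{\cal L}$ in place of ${\cal L}$.

Condition on the unordered pairs $\{z_a,-z_a\}$. Under $\tilde{\cal L}$ their distribution does not depend on $t$, and they determine $u$. The remaining signs are independent, with probabilities $(1\pm t\cdot\tilde{\bf s}_a/\sqrt N)/2$ for $a\le N$. Apply the van Trees inequality to the derivative in the direction $u$. The conditional mean of $(\sqrt NT-t\cdot v)^2$ is at least
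\[
\frac{(u\cdot v)^2}{(1+o(1))\,N^{-1}\sum_{a\le N}(u\cdot\tilde{\bf s}_a)^2+\pi^2|u|^2/t_0^2}.
\]
Average this, using $\av{Y^2/Y'}\ge\av Y^2/\av{Y'}$ and Eq.~\ref{eq:info}. The result is at least $\sigma^2+R_n-O(\epsilon)-O(t_0^{-2})-o(1)$. Since $R_n\ge R_{n_+}$, Eq.~\ref{eq:genlow} follows.

{\it The upper bound.} Set aside $\lfloor\alpha N\rfloor$ samples, and subtract their average of $y$ from the remaining $N'$ samples. It is added back at the end. Given the samples set aside, the remaining ones satisfy $y=\beta\cdot x+e$, where $e$ has density
\[
f_1(e)=f(e-\mu)\big(1+s(e-\mu)/\sqrt N\big),
\]
and the shift satisfies $\av{\mu^2}\le C/N$.

Now let $n=\lfloor(1-2\alpha)N\rfloor$, and take a rule $h_0$ for $n$ samples that is minimax to within $o(1)$. By projection and averaging we may assume that $|h_0|\le K$ and that $h_0$ is even in each sample. Let $h$ be the average of $h_0$ over all subsets of size $n$ of $m=N'-1$ samples. Our fit is the leave-one-out fit with this rule. It is unbiased even when the samples set aside are held fixed.

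Averaging over subsets makes any bounded rule stable (compare Ref.~\cite{SBW}). In the orthogonal decomposition of Ref.~\cite{ES}, it multiplies the variance of the order $j$ part by $\binom nj/\binom mj\le(n/m)^j$. A fraction $j/m$ of that part involves any given sample. So for every distribution,
\begin{equation}\label{eq:bag}
\av{|h-\av h_2|^2}\le K^2\max_j\frac jm\Big(\frac nm\Big)^j\le\frac{K^2}{m-n}\le\frac CN .
\end{equation}
By Eq.~\ref{eq:sum}, $N$ times the conditional variance of the fit is bounded for all $\mu$. The event $|\mu|>M/\sqrt N$ thus contributes $O(M^{-2})$, and it suffices to treat $|\mu|\le M/\sqrt N$ with $M$ fixed.

Given the pairs $\{z_a,-z_a\}$, the $\theta_a$ are independent with means $b(e_a)\theta_a$, where
\[
b(e)=\frac{f_1(e)-f_1(-e)}{f_1(e)+f_1(-e)} .
\]
Hence
\[
N'\var\hat\theta\le\av{\theta_1^2}+\frac1{N'}\var\sum_ab(e_a)\big(e_a-(h_{-a}-\beta)\cdot x_a\big).
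\]
We have $|b|\le1$, $f_1\to f$ in $L^1$, and $e^2$ is uniformly integrable. So $\av{b^2(1+e^2)}\to0$. The terms $b(e_a)e_a$ are independent, and Eqs.~\ref{eq:sum} and \ref{eq:bag} apply to the other terms. The second contribution therefore tends to zero.

By convexity, $\av{\theta_1^2}\le\sigma^2+\av{|h_0-\beta|^2}+o(1)$. Since $h_0$ is even in each sample, its distribution is unchanged if $f_1$ is replaced by its even part $f_2$. Finite Fisher information and the Lipschitz bound on $s$ give, in $L^2$,
\[
\sqrt{f_1}=\sqrt f+\phi+o(N^{-1/2}),\qquad
\phi=-\mu\,(\sqrt f)'+\frac{s\sqrt f}{2\sqrt N}.
\]
The function $\phi$ is odd, so $\sqrt{f_2}=\sqrt{f+\phi^2}+o(N^{-1/2})$. Also
\[
0\le\sqrt{f+\phi^2}-\sqrt f\le\min\big(|\phi|,\ \phi^2/\sqrt f\big),
\]
which is $o(N^{-1/2})$ in $L^2$ by dominated convergence. The distributions of $n$ samples under $f_2$ and $f$ therefore differ by $o(1)$ in total variation. Thus $\av{\theta_1^2}\le{\cal E}_n+o(1)$, uniformly over the family. Since $N'\ge(1-\alpha)N$, Eq.~\ref{eq:genup} follows. \done

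\end{document}
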